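# WHAT A DECRYPTED GAUSSIAN PROCESS SUMMARY REVEALS: PRIVACY THRESHOLDS FOR NOISE-FREE FEDERATED BAYESIAN OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated Bayesian optimization can avoid privacy noise by adding sparse Gaussian process (GP) summaries under homomorphic encryption and decrypting only the sum. We determine what this exact sum reveals, for the squared exponential kernel and a support set $S$ of $m$ points in $\mathbb R^d$. For a generic support set and clients of bounded size, the sum determines all $n$ private inputs up to the sharp threshold $n=(1+o(1))\,m^2/(2d)$. For every support set, privacy is governed by the sumset $S+S$. If the total input dimension is below $|S+S|$, each client's participation can be tested without error. Conversely, the exact variational summary of $M$ independent clients leaks on average only $\tilde O(\sqrt{|S+S|/M})$ per client in total variation, with no added noise and no rounding. This rate is tight up to a logarithm. Finally, the block-conditional summary used by FBO-FedGP keeps leaking during optimization: $nd+1$ generic global rounds determine every initial input, for any number of clients and even for one support point. The variational summary leaks nothing further in those rounds.

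## 1 INTRODUCTION

Bayesian optimization (BO) searches for the maximum of an expensive function with the help of a GP surrogate. In federated BO (FBO), several clients want the surrogate that their pooled data would give, without disclosing those data. Differential privacy achieves this by perturbing the surrogate, at a cost in accuracy.

The paper *Federated Bayesian Optimization Based on Secure Distributed Gaussian Processes* proposes a noise-free alternative, FBO-FedGP, which builds on Chen et al. (2012) and Nawaz et al. (2024). Clients summarize their data on a common support set. The summaries are added under homomorphic encryption (HE), and only the total is decrypted. The aim is strong privacy with no loss of accuracy.

A simulation-based security argument shows that the participants learn nothing beyond the total. It does not say what they learn from the total. Two intuitions suggest that they learn little: the summary compresses many observations onto a few support points, and each client is hidden among the others. This paper establishes when these intuitions hold.

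### RELATION TO PRIOR WORK

**Reconstruction.** Fenner & Pyzer-Knapp (2020) noted that GP predictive variances can locate training inputs. Barzilai et al. (2025) proved that more than $n(d+2)$ random evaluations of a full kernel predictor determine its $n$ training points. Amir et al. (2023) proved injectivity for $2n(d+1)+1$ independently chosen Gaussian moments. These proofs use a fresh random parameter for each equation. A support set has only $m$ such parameters, so the method reaches $n=O(m/d)$. We use essentially all $m(m+1)/2$ dependent equations, and we allow the points of a client to interact.

**Privacy without noise.** Bhaskar et al. (2011) and Bassily et al. (2013) developed privacy guarantees that rely on randomness in the data. The closest result for secure aggregation is that of Elkordy et al. (2023). They bound the mutual information when the whitened update has independent coordinates or is uniformly log-concave. The GP summary of a small client instead lies on a curved set of low dimension. If $D$ released numbers are rounded to $b$ bits each, counting bits bounds the average leakage by $O(\sqrt{Db/M})$; compare Dwork et al. (2015). That bound is vacuous for exact aggregation. It also has no general replacement, because one exact real number can encode an entire histogram. Our bound does not depend on precision, and its proof uses the structure of the kernel.

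The contributions are as follows.

- We find the asymptotically sharp threshold for reconstruction from one decrypted summary (Thm. 2).
- We show that $|S+S|$ sets the privacy threshold of the exact variational summary, for every support set, however ill-conditioned (Thm. 3). This is the main result.
- We show that global optimization rounds expose all initial inputs under the FBO-FedGP summary, and nothing new under the variational summary (Thm. 4).
- We obtain a noise-free surrogate whose leakage and whose divergence from the full GP posterior both vanish (Cor. 5).

## 2 Secure Distributed Gaussian Processes

We scale the inputs so that $k(x,x')=e^{-|x-x'|^2/2}$, and take the prior mean to be zero. Let $S=\{s_1,\dots,s_m\}\subset\mathbb R^d$ and $k_S(x)=(k(s_a,x))_{a\le m}$. The residual kernel is
$$\tilde k(x,x')=k(x,x')-k_S(x)^\top K_{SS}^{-1}k_S(x').$$
Client $i\in[M]$ holds $r_i\ge1$ records, with inputs $X_i$ and outputs $y_i$. Put $n=\sum_i r_i$ and $X=(X_1,\dots,X_M)$. Let $\Psi_i$ be the matrix with columns $k_S(x)$, $x\in X_i$. Up to a public term, the decrypted global summary is $\mathbf G=(\mathbf m,\mathbf K)$, where
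$$\mathbf m=\sum_i\Psi_iW_iy_i,\qquad \mathbf K=\sum_i\Psi_iW_i\Psi_i^\top. \tag{1}$$
There are two standard choices of $W_i$, with noise variance $\sigma^2>0$.

- **PITC** (partially independent training conditional): $W_i=(\sigma^2I+\tilde k(X_i,X_i))^{-1}$. This is the summary of FBO-FedGP.
- **DTC** (deterministic training conditional): $W_i=\sigma^{-2}I$. This summary gives the variational posterior of Titsias (2009).

Both use the same encrypted addition. The sumset $S+S=\{s_a+s_b\}$ enters through the identity
$$k(s_a,x)k(s_b,x)=e^{-(|s_a|^2+|s_b|^2)/2}\;e^{-|x|^2+\langle s_a+s_b,\,x\rangle}. \tag{2}$$

## 3 Problem Formulation

We treat the cryptography as ideal and the aggregation as exact, as the analysis of FBO-FedGP does. The observer knows $S$, $\sigma$ and the sizes $r_i$, and sees $\mathbf G$. The support set is fixed independently of the private data. Colluding clients can subtract their own summaries, so $M$ counts honest clients.

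The private state $\mathcal P_i$ of client $i$ consists of its records and an arbitrary latent secret $\vartheta_i$, such as its own objective or input distribution. The states $\mathcal P_1,\dots,\mathcal P_M$ are independent, but need not be identically distributed. Define
$$\operatorname{Leak}_i=\mathrm{TV}\big(\operatorname{law}(\mathcal P_i,\mathbf G),\ \operatorname{law}(\mathcal P_i)\otimes\operatorname{law}(\mathbf G)\big).$$
This is the largest advantage of an unbounded observer in telling the true $\mathcal P_i$ from an independent copy. Changing the joint law of the states by $\delta$ in total variation changes $\operatorname{Leak}_i$ by at most $3\delta$.

**Assumption 1** (Regularity). There are $R,L\ge1$ such that $S\subset[-R,R]^d$ and the following holds. Given $\vartheta_i$, the records of client $i$ have a joint density $p$ supported in $[-R,R]^{r_i(d+1)}$, and $\|p(\cdot+he)-p\|_1\le L|h|$ for every coordinate vector $e$ and every $h\in\mathbb R$.

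For example, the assumption covers uniform inputs on client-specific boxes, with Lipschitz objectives and truncated Gaussian noise.

## 4 THE PRIVACY THRESHOLDS

### 4.1 Reconstruction from One Summary

**Theorem 2** (Reconstruction Threshold). *Let $r=\max_ir_i$, and suppose that*
$$m\ge\max\Big\{2r(2d+1),\ \tfrac{(d+1)(d+2)}2\Big\},\qquad 2\le n\le\frac{(m-2)(m-2d)}{2d}.$$
*For almost every $S$, all but countably many $\sigma$, and almost every $X\in\mathbb R^{nd}$, the following hold for PITC and for DTC.*

1. *$\mathbf K$ determines the $n$ inputs. For PITC it also determines which inputs belong to the same client.*
2. *If $n\le m$, then $\mathbf G$ also determines the outputs.*
3. *On a compact domain containing $X$, every configuration whose covariance summary is within $\delta$ of $\mathbf K$ is within $C\delta$ of $X$ up to reordering, where $C$ does not depend on $\delta$.*

*Conversely, if $nd>m(m+1)/2$, then almost every $X$ shares its $\mathbf K$ with infinitely many configurations.*

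For fixed $d$ and $r$, the threshold is therefore $(1+o(1))\,m^2/(2d)$. About $\sqrt{2dn}$ support points retain all $n$ inputs.

### 4.2 Privacy Is Governed by the Sumset

**Theorem 3** (Privacy Threshold). *Let Assumption 1 hold, with $S$ arbitrary.*

*(a) If every client has $r$ records and $(M-1)rd<|S+S|$, then $\operatorname{Leak}_i=1$ for every $i$, for PITC and for DTC.*

*(b) For the exact DTC summary and an absolute constant $C$,*
$$\frac1M\sum_{i=1}^M\operatorname{Leak}_i\ \le\ C\sqrt{\frac{|S+S|\,\log(2ndRL)}{M}}. \tag{3}$$

*(c) Suppose that $2\le|S+S|\le M$ and that distinct midpoints $(s_a+s_b)/2$ are at least $1+\sqrt{\log 4M}$ apart. Then there are i.i.d. one-record clients, satisfying Assumption 1 with $L=O(Md)$ and radius $R+1$, whose DTC leakage is at least $c\sqrt{|S+S|/M}$. Here $c>0$ is absolute.*

For identically distributed clients, (3) holds for each client. If all records are independent, we may treat each record as a client, and (3) becomes a record-level bound with $n$ in place of $M$.

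The proof of (b) shows that about $|S+S|$ of the records act as noise for the others. We select the records whose features span the largest volume. Small displacements of these records spread the summary over a volume comparable, up to a polynomial factor per dimension, to the region that the other records can reach.

### 4.3 Leakage During the Optimization Loop

In a *global round*, every client evaluates the same public point $z_t$ and adds it to its data. The summary is decrypted initially and after each round.

**Theorem 4** (Repeated Aggregation). *Let $S\ne\emptyset$, $\sigma$, $M$ and the $r_i$ be arbitrary, and let $X$ be the initial inputs.*

*(a) If $(X,z_1,\dots,z_{nd+1})$ has a joint density, then almost surely these queries and the PITC covariance summaries determine the initial inputs and their grouping into clients.*

*(b) Suppose that the objective is fixed, new observation noise is independent of the past, and each $z_t$ is chosen from earlier public messages and fresh randomness. Then under DTC the entire transcript has the same leakage about the initial states as the first summary.*

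The hypothesis of (a) holds when $X$ has a density and the acquisition function is maximized over fresh uniform random candidates. If the summary is decrypted after each individual client's public query, then (a) applies to each client separately, and $r_id+1$ queries suffice.

### 4.4 Privacy Together with Accuracy

**Corollary 5.** *Fix $d,R,L,\sigma$, and let $n$ independent records satisfy Assumption 1. There is a regular grid $S$ with $O(\log^dn)$ points for which the exact DTC summary has average record-level leakage $O(\sqrt{\log^{d+1}n/n})$, while its variational posterior has KL divergence at most $1/n$ from the full GP posterior.*

For other summaries, a slight private rescaling gives a similar bound for a single release.

**Proposition 6.** *Let independent clients have arbitrary summaries in $\mathbb R^D$. Suppose each multiplies its summary by an independent private factor, uniform on $[1,1+\eta]$ with $0<\eta\le1$. Then the sum has average leakage at most $C\sqrt{D\log(2M/\eta)/M}$.*

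This covers PITC with any kernel. The rescaled sum is the exact summary of a model in which each client's block covariance has been divided by its factor.

All proofs are in Appendices A–D.

## 5 Results and Discussion

**Choice of support set.** A generic support set has $|S+S|=m(m+1)/2$, the largest possible value. A regular grid has $|S+S|<2^dm$, and every set has $|S+S|\ge m$. For fixed $d$ and $r$, the number of clients needed to protect the exact DTC summary is therefore $\tilde\Theta(m^2)$ for generic supports and $\tilde\Theta(m)$ for grids.

**The sizes used by FBO-FedGP.** Its synthetic experiments have $M=10$, $r=4$ and $d=10$, and the largest support size it tests is $m=32$. For a fixed generic support set of that size, $(M-1)rd=360<528$, so Theorem 3(a) applies. In a global-only run with decryption after each query, Theorem 4(a) needs 41 rounds, against a budget of 50. Neither conclusion conflicts with cryptographic security, since both use only the intended output.

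**Limitations.**

- The negative results concern identifiability. They do not provide efficient attacks, and the stability constant in Theorem 2 may be large.
- The positive results are distributional, so they are weaker than worst-case differential privacy.
- The thresholds in Theorem 3(a) and (b) differ by a factor of order $rd\log(2ndRL)$. We do not prove (3) for PITC without rescaling.
- Theorem 4(a) does not cover interleaved private local steps.
- Cluster centres computed from private data are a further release, which we do not analyse.

## 6 CONCLUSION

Exact aggregation of GP summaries can be both private and accurate, but encryption alone does not make it so. The honest population must be large compared with the sumset of the support set. Later updates must also avoid depending on old private records. A grid-supported variational summary meets these conditions with few clients, whereas the PITC summary can be inverted over time in a federation of any size.

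## REFERENCES

- Amir, Gortler, Avni, Ravina, Dym (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. arXiv:2306.06529.
- Anonymous. Federated Bayesian optimization based on secure distributed Gaussian processes. Chen et al. (2012) and Nawaz et al. (2024) are cited as in that paper.
- Barzilai, Margalit, Gronich, Yehudai, Galun, Basri (2025). Querying kernel methods suffices for reconstructing their training data. arXiv:2505.19019.
- Bassily, Groce, Katz, Smith (2013). Coupled-worlds privacy. FOCS.
- Bhaskar, Bhowmick, Goyal, Laxman, Thakurta (2011). Noiseless database privacy. ASIACRYPT.
- Burt, Rasmussen, van der Wilk (2019). Rates of convergence for sparse variational Gaussian process regression. ICML.
- Chiantini, Ottaviani (2012). On generic identifiability of 3-tensors of small rank. SIAM J. Matrix Anal. Appl.
- Draisma (2008). A tropical approach to secant dimensions. J. Pure Appl. Algebra.
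- van den Dries (1998). *Tame Topology and O-minimal Structures.*
- Dwork, Feldman, Hardt, Pitassi, Reingold, Roth (2015). Generalization in adaptive data analysis and holdout reuse. NeurIPS.
- Elkordy, Zhang, Ezzeldin, Psounis, Avestimehr (2023). How much privacy does federated learning with secure aggregation guarantee? arXiv:2208.02304.
- Fenner, Pyzer-Knapp (2020). Privacy-preserving Gaussian process regression. arXiv:2001.10893.
- Kelley, Meka (2022). Random restrictions and PRGs for PTFs in Gaussian space. CCC.
- Nazarov (1993). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. Algebra i Analiz.
- Titsias (2009). Variational learning of inducing variables in sparse Gaussian processes. AISTATS.
- Wendland (2005). *Scattered Data Approximation.*
- Wilkie (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Amer. Math. Soc.
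- Yomdin, Comte (2004). *Tame Geometry with Application in Smooth Analysis.*

## A ANALYTIC PRELIMINARIES

We use three elementary facts.

- A nonzero real analytic function on a connected domain vanishes only on a null set.
- Exponentials $e^{\langle w,x\rangle}$ with distinct frequencies $w$ are linearly independent over the polynomials.
- Sending some inputs to infinity deletes them from $\mathbf K$. Their columns of $\Psi_i$ and their residual covariances with the remaining inputs tend to zero, while $\|W_i\|\le\sigma^{-2}$.

"Definable" refers to the real field with exponentiation, which is o-minimal (Wilkie, 1996). The next lemma is the usual finite-witness argument; compare Amir et al. (2023).

**Lemma 7** (Witness). *Let $\mathcal C$ be a definable set of dimension $p$ and let $g(c,z)$ be definable. Suppose that for each $c\in\mathcal C$, the function $g(c,\cdot)$ is analytic on $\mathbb R^d$ and not identically zero. Then for almost every $z$, the set $\{c\in\mathcal C:g(c,z)=0\}$ has dimension at most $p-1$, and is empty if $p=0$.*

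*Proof.* By the fibre dimension formula (van den Dries, 1998, Ch. 4), the set $\{g=0\}$ has dimension at most $p+d-1$. Hence the points $z$ whose fibre has dimension $p$ form a set of dimension at most $d-1$. ∎

## B PROOF OF THEOREM 2

Put
$$\mathbf K_\kappa(X)=\sum_i\Psi_i\big(I+\kappa\tilde k(X_i,X_i)\big)^{-1}\Psi_i^\top.$$
Up to the factor $\sigma^2$, this is PITC for $\kappa=\sigma^{-2}$ and DTC for $\kappa=0$. Call $\bar X$ a *competitor* of $X$ if $\mathbf K_\kappa(\bar X)=\mathbf K_\kappa(X)$.

Step 2 below adapts the tropical method of Draisma (2008). Steps 3–5 combine the tangent-space approach to identifiability (Chiantini & Ottaviani, 2012) with Jennrich's simultaneous diagonalization.

**Step 1 (Independent Columns).** For almost every $S$, the following holds for every set $Z$ of at most $2r$ points: the vectors $k_S(z)$ and $\partial_lk_S(z)$, with $z\in Z$ and $l\le d$, are linearly independent.

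Indeed, a dependence gives a nonzero function $s\mapsto\sum_{z}(a_z+\langle b_z,s-z\rangle)k(s,z)$ that vanishes on $S$. With the coefficients normalized, these functions form a definable family of dimension at most $2r(2d+1)-1<m$. Apply Lemma 7 once for each support point.

**Step 2 (Interpolation at $\kappa=0$).** We claim that, for almost every $(S,X)$, the following matrices are linearly independent: all first partial derivatives of $\mathbf K_0$, together with the distinct second partial derivatives at any two chosen points.

By analyticity and symmetry, one example suffices. Choose $S$ generic, with the first coordinate of $s_a$ close to $3^a$. The first coordinates of the sums $s_a+s_b$, $a\le b$, then increase lexicographically in $(b,a)$. Assign disjoint runs of consecutive sums to the points, keeping $b$ constant within a run.

- The two chosen points get runs of length $d(d+3)/2$, with $b=m-1$ and $b=m$.
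- Every other point gets a run of length $d$, with $b\le m-2$.

There are enough runs because $\sum_{b\le m-2}\lfloor b/d\rfloor\ge(m-2)(m-2d)/(2d)$.

Take the square matrix whose rows are the assigned sums and whose columns are the derivatives. By (2), up to row constants, its entries are $h(w-2x_j)e^{-|x_j|^2+\langle w,x_j\rangle}$. Here $h(v)$ is $v_l$ or $v_lv_{l'}-2\delta_{ll'}$.

Expand the determinant along the column groups of the points, and remove the common Gaussian factor. Each allocation of rows to points contributes a polynomial times $\exp\sum_j\langle w_j^{\rm tot},x_j\rangle$, where $w_j^{\rm tot}$ is the total of the sums allocated to $x_j$.

Our allocation is the only one with its exponent. Its lowest run uniquely minimizes the total first coordinate among row sets of that size, and the same holds successively for the later runs. Its polynomial is a product of one determinant per point. At $x_j=s_b/2$, that determinant is $\det(h(s_a))_{a,h}$. This is nonzero for generic $S$, because the polynomials $h$ are linearly independent. The claim follows.

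**Step 3 (A Pencil with Simple Spectrum).** Call a linear functional $\lambda$ *normal at $X$* if it annihilates the range of the Jacobian $T$ of $\mathbf K_\kappa$ at $X$. Let $H_\lambda(X)$ be the Hessian of $\lambda(\mathbf K_\kappa)$. Call $X$ *good* if:

- its points are distinct and $T$ is injective;
- there are normal $\lambda_0,\lambda_1$ such that $H_{\lambda_0}$ is invertible and $H_{\lambda_0}^{-1}H_{\lambda_1}$ has simple complex spectrum.

At $\kappa=0$, the Hessian has one $d\times d$ block per point. By Step 2, any two blocks can be prescribed freely by a normal $\lambda$. So for each pair of blocks, invertibility and simple spectrum hold outside a proper algebraic set of pairs $(\lambda_0,\lambda_1)$. Intersecting over all pairs of blocks gives a good point $X^*$.

For general $(X,\kappa)$, apply $\det(T^\top T)I-T\operatorname{adj}(T^\top T)T^\top$ to these two fixed functionals. This gives normal functionals that depend analytically on $(X,\kappa)$. Let $H_0,H_1$ be their Hessians. The analytic function
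$$\det(T^\top T)\,\det H_0\,\operatorname{disc}\big(\operatorname{adj}(H_0)H_1\big)$$
is nonzero at $(X^*,0)$, where disc is the discriminant of the characteristic polynomial. Hence almost every $X$ is good, for $\kappa=0$ and for all but countably many $\kappa>0$. Fix such a $\kappa$.

**Step 4 (Competitors Come in Families).** The set where $T$ is not injective is null, so its image has zero $nd$-dimensional Hausdorff measure. Off that set, $\mathbf K_\kappa$ is locally bi-Lipschitz. Therefore, for almost every $X$, all competitors have injective Jacobian.

Suppose that a set of $X$ of positive measure has competitors that are not reorderings of $X$. Cover the immersion set by countably many open sets on which $\mathbf K_\kappa$ is an embedding. One such open set $\mathcal U$ contains these competitors for a set of good $X$ of positive measure. Take a density point $X$ in that set, with competitor $\bar X\in\mathcal U$.

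Near $\mathbf K_\kappa(X)$, the manifold $\mathbf K_\kappa(\mathcal U)$ is defined by analytic equations. Composed with $\mathbf K_\kappa$, they vanish on a set of positive measure near $X$, hence identically there. So there is a local diffeomorphism $\phi$ with $\phi(X)=\bar X$ and $\mathbf K_\kappa\circ\phi=\mathbf K_\kappa$.

**Step 5 (Competitors Share All Points).** Let $E=\phi'(X)$. Differentiating twice gives $H_\lambda(X)=E^\top H_\lambda(\bar X)E$ for every normal $\lambda$. Thus $E$ conjugates $H_{\lambda_0}^{-1}H_{\lambda_1}$ at $X$ to the corresponding matrix at $\bar X$. Both matrices are block diagonal by clients, and both have simple spectrum. So each eigenvector $\xi$ at $X$ is supported on one client $i$, and $E\xi$ is supported on one client $i'$.

Fix a point $x$ of $X$. The eigenvectors span, so one of them has component $\xi_x\ne0$. The derivative of $\mathbf K_\kappa$ along $\xi$ has the form
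$$\dot\Psi W\Psi^\top+\Psi\dot W\Psi^\top+\Psi W\dot\Psi^\top, \tag{4}$$
where $\Psi=\Psi_i$ and $W$ is positive definite. It equals the corresponding expression for $\bar X_{i'}$ and $E\xi$.

Suppose that $x\notin\bar X_{i'}$, and apply Step 1 to $Z=X_i\cup\bar X_{i'}$. There is $\alpha\in\mathbb C^m$ with $\alpha^\top\partial_{\xi_x}k_S(x)=1$ that annihilates every $k_S(z)$, and every derivative at $z\neq x$. There is also $\beta$ with $\Psi^\top\beta=e_x$. Multiplying (4) by $\alpha^\top$ and $\beta$ gives $W_{xx}>0$. The expression for $\bar X_{i'}$ gives $0$, a contradiction.

So all $n$ points of $X$ occur in $\bar X$, which contradicts the choice of $\bar X$ in Step 4. For almost every $X$, every competitor is therefore a reordering.

**Step 6 (Remaining Claims).** Let $\kappa>0$, and let a reordering $\pi$ change the grouping. Then some two points share a client in exactly one of the two groupings. Put both at $x\notin S$ and send the other points to infinity. With $v=\tilde k(x,x)>0$, the two summaries tend to $k_S(x)k_S(x)^\top$ multiplied by $2/(1+2\kappa v)$ and by $2/(1+\kappa v)$. Hence $\mathbf K_\kappa(\pi X)\ne\mathbf K_\kappa(X)$ almost everywhere. This proves claim 1.

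If $n\le m$, the $n$ columns $k_S(x)$ are independent for almost every $X$. Then (1) determines each $W_iy_i$, which proves claim 2. Claim 3 follows from injectivity of the Jacobian near the finitely many competitors, and from compactness away from them.

For the converse, the rank of $T$ is at most $m(m+1)/2<nd$, and it is locally constant almost everywhere. The constant rank theorem gives fibres of positive dimension. ∎

## C PROOF OF THEOREM 4

**Step 1 (The Increment).** Let $A_i$ consist of $X_i$ and the earlier queries, and define $\Psi_i,W_i$ from $A_i$. By the Schur complement formula, adding $z$ to every client increases $\mathbf K$ by $\sum_iv_iv_i^\top/\varsigma_i$, where
$$v_i(z)=k_S(z)-\Psi_iW_i\tilde k(A_i,z),\qquad \varsigma_i(z)=\sigma^2+\tilde k(z,z)-\tilde k(z,A_i)W_i\tilde k(A_i,z)\ge\sigma^2.$$
Let $\mathcal E$ be the integral domain of finite real combinations of the functions $e^{\langle w,z\rangle}$. Put $\omega=e^{-|z|^2}$ and $c=1+\sigma^2$. The first coordinate of $v_i$ is $\omega^{1/2}a_i$, and $\varsigma_i=c-\omega b_i$, with $a_i,b_i\in\mathcal E$ and $b_i>0$. The frequencies of $a_i$ lie in $S\cup A_i$. The $(1,1)$ entry of the increment is
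$$\omega\sum_{i=1}^M\frac{a_i^2}{c-\omega b_i}. \tag{5}$$

**Step 2 (Generic Data).** For almost every choice of $X$ and the earlier queries, all these points are distinct and outside $S$, and two further properties hold.

- Every $x\in X_i$ is a frequency of $a_i$. Its coefficient is a nonzero multiple of $(\Psi_iW_i)_{1x}$. This analytic function has a nonzero limit when all other points go to infinity.
- The $b_i$ are pairwise distinct. To see this, put one point of $X_i$ at $z_0\notin S$ and send all other points to infinity. In the limit, $\varsigma_i(z_0)<\varsigma_j(z_0)$ for $j\ne i$. Now use analyticity.

**Step 3 (Partial Fractions).** The function $\omega$ is transcendental over the fraction field of $\mathcal E$. Indeed, in a nontrivial relation $\sum_je_j\omega^j=0$ with $e_j\in\mathcal E$, the first nonzero $e_j$ would decay faster than any exponential. This is impossible along a generic ray.

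Suppose another configuration $\bar X$, with the same earlier queries, gives the same function (5). Then the two sums agree as rational functions of an indeterminate $\omega$. The sum for $X$ has $M$ distinct poles $c/b_i$. After relabelling clients, we therefore have $\bar b_i=b_i$ and $\bar a_i=\pm a_i$. Comparing frequencies gives $X_i\subset\bar X_i$, and counting points gives equality.

**Step 4 (Eliminating Competitors).** Let $\mathcal C_t\subset\mathbb R^{nd}$ be the set of configurations that match the summaries through round $t$ but differ from $X$ in their points or grouping. It is definable. By Step 3 and Lemma 7, almost every next query lowers its dimension. By Fubini's theorem, $\mathcal C_{nd+1}$ is empty for almost every $(X,z_1,\dots,z_{nd+1})$. This proves (a).

For (b), a DTC increment depends only on $z_t$ and the new observations. The transcript is thus a randomized function of the first summary, and it contains that summary. ∎

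## D PROOF OF THEOREM 3 AND ITS CONSEQUENCES

### D.1 Parts (a) and (c)

**Part (a).** Let $F:\mathbb R^{rd}\to\operatorname{Sym}_m$ be the covariance summary of one client. By sending points to infinity, we see that the span of the differences of values of $F$ contains every $k_S(x)k_S(x)^\top$. By (2), this span has dimension at least $|S+S|$. It is also the span of the ranges of all Jacobians of $F$.

Let $F_j$ be the sum of $j$ copies of $F$ in separate variables, and let $\rho_j$ be its maximal Jacobian rank. Since $\rho_{M-1}\le(M-1)rd<|S+S|$, one more client can enlarge the range. Hence $\rho_M>\rho_{M-1}$.

Let $\Sigma$ be the image of $F_{M-1}$. Accept a candidate $\bar X_i$ when $\mathbf K-F(\bar X_i)\in\Sigma$. The true inputs are always accepted.

Choose a linear map $\pi$ onto $\mathbb R^{\rho_M}$ such that $\pi F_M$ is a submersion almost everywhere. Then $\pi\mathbf K$ has a density, while $\pi\Sigma$ is null by Sard's theorem. So an independent candidate is accepted with probability zero. ∎

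**Part (c).** Let $B=|S+S|$. Take each input uniform on the union of the $B$ cubes of side $1/(4Md)$ centred at the midpoints. Take each output independent and uniform on $[0,1]$.

By (2), the summary gives $\sum_je^{-|x_j-c|^2}$ at each midpoint $c$. This is within $1/4$ of the number $N_c$ of inputs in the cube at $c$, so the observer knows all the counts. Given the counts, client $i$ lies in cube $c$ with probability $N_c/M$. Thus
$$\operatorname{Leak}_i\ge\tfrac12\sum_c\mathbb E\,|N_c/M-1/B|.$$
Each $N_c$ is binomial, with mean absolute deviation of order $\sqrt{M/B}$. The claim follows. ∎

### D.2 Four Lemmas

The first lemma combines the sample compression idea of Littlestone and Warmuth with a max-information bound (Dwork et al., 2015).

**Lemma 8** (Compression). *Let $Y_1,\dots,Y_M$ be independent, and let $G$ be a function of them. Let $E_1,\dots,E_A$ be disjoint events of total probability at least $1-\beta\ge1/2$. Suppose there are sets $I_a\subset[M]$ with $|I_a|\le k$ and probability measures $\nu_a$ such that*
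$$\Pr\big(G\in\cdot,\ E_a\mid (Y_i)_{i\notin I_a}\big)\le K\nu_a(\cdot).$$
*Then the average leakage of $G$ about the $Y_i$ is at most $\sqrt{\log(2AK)/(2M)}+k/M+2\beta$.*

*Proof.* On $E_a$, form $\tilde Y$ by replacing the coordinates in $I_a$ with independent copies. Let $Q$ be the law of $(\tilde Y,G)$ given $\bigcup_aE_a$, with marginal $Q_G$. Let $P=\bigotimes_iP_i$ be the law of $Y$, and let $\nu$ be the average of the $\nu_a$.

The hypothesis gives $Q\le2AK\,(P\otimes\nu)$. Since $P$ is a product measure, the chain rule yields
$$\sum_i\mathrm{KL}(Q_{i,G}\,\|\,P_i\otimes Q_G)\le\mathrm{KL}(Q\,\|\,P\otimes Q_G)\le\mathrm{KL}(Q\,\|\,P\otimes\nu)\le\log(2AK).$$
The inequalities of Pinsker and Jensen give the first term. Undoing the replacement costs $k/M$ on average, and undoing the conditioning costs $2\beta$. ∎

**Lemma 9** (Exponential Sums). *Let $g(t)=\sum_{l\le D}c_le^{\lambda_lt}$, with real $|\lambda_l|\le\ell$.*

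*(i) (Nazarov, 1993.) For an interval $I$ and a subset $E\subset I$ of positive measure, $\sup_I|g|\le e^{\ell|I|}(C|I|/|E|)^{D}\sup_E|g|$, where $C$ is absolute.*

*(ii) For complex $z$, $|g(z)|\le9^De^{(D+8\ell)|z|}\sup_{[0,1]}|g|$.*

*Proof of (ii).* We use Turán's interpolation argument. Let $h=1/(D+8\ell)$. The nodes $w_l=e^{\lambda_lh}$ lie within $1/4$ of $1$. On the circle $|w-1|=1/2$ we have $|w^{z/h}|\le e^{|z|/h}$. By Cauchy's formula, the divided difference of $w^{z/h}$ of order $j$ is at most $2\cdot4^je^{|z|/h}$ in modulus.

The coefficients of the $j$th Newton basis polynomial have absolute sum at most $(9/4)^j$. So the interpolant $\sum_{j<D}a_jw^j$ satisfies $\sum_j|a_j|\le9^De^{|z|/h}$. Finally, $g(z)=\sum_{j<D}a_jg(jh)$. ∎

The next lemma is a version for the uniform measure of a derivative-growth bound due to Kane; see Kelley & Meka (2022). Tensors carry the Euclidean norm.

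**Lemma 10** (Derivative Growth). *Let $P$ be a vector-valued polynomial on $\mathbb R^n$ of degree at most $Q$. Let $U$ be uniform on $[0,1]^n$, and put $K=16n^3Q^3$. With probability at least $1-1/n$,*
$$\|\nabla^jP(t)\|\le eK^j\|P(U)\|\qquad\text{for all }j\ge0\text{ and }|t-U|\le1/K.$$

*Proof.* Let $p$ be a vector-valued polynomial in one variable, of degree at most $Q$. Put $h=\langle\zeta,p\rangle$, with $\zeta$ standard Gaussian. If $\|p'(t)\|>K_0\|p(t)\|$, then with probability at least $1/2$ we have both $|h'(t)|\ge\|p'(t)\|/2$ and $|h(t)|\le2\|p(t)\|$. In that case $t$ is within $4Q/K_0$ of a complex root of $h$. By Fubini's theorem, the set of such $t$ has measure at most $16Q^2/K_0$.

Apply this to each $\nabla^jP$ with $j<Q$, along each coordinate, with $K_0=16n^2Q^3$. By a union bound, with probability at least $1-1/n$ we have $\|\nabla^{j+1}P(U)\|\le K\|\nabla^jP(U)\|$ for all $j$. Taylor's formula completes the proof. ∎

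The last lemma follows the selection method of Yomdin & Comte (2004). We use Bézout's theorem in this form: a square polynomial system has at most as many nondegenerate real solutions as the product of its degrees.

**Lemma 11** (Tube Volume). *Let $\psi:\mathbb R^D\to\mathbb R^D$ be a polynomial map of degree at most $q$, and let $Q\subset[0,1]^D$ be a closed box. Suppose all minors of $\psi'$ on $Q$, including the empty minor $1$, are at most $b$ in absolute value. Then for $n\ge1$,*
$$\operatorname{vol}\big(\psi(Q)+[-n,n]^D\big)\le b\,(48qn\sqrt D)^D.$$

*Proof.* Fix $c\in[0,1]^D$. For $s$ in the tube, let $u$ minimize $\frac12|s-\psi(u)|^2+\langle c,u\rangle$ over $Q$, and put $v=s-\psi(u)$. Then $|v|\le2n\sqrt D$. The point $u$ lies in one of the $3^D$ relatively open faces of $Q$. For each free coordinate $j$ of that face,
$$\langle\partial_j\psi(u),v\rangle=c_j.$$
By Sard's theorem we can choose $c$ so that, for every face, these equations transversally define a $D$-dimensional manifold of pairs $(u,v)$. Let $\Gamma$ be its part with $|v|\le2n\sqrt D$. The images of the sets $\Gamma$ under $(u,v)\mapsto\psi(u)+v$ cover the tube.

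By Cauchy–Binet, the Jacobian of this map on $\Gamma$ is at most $b$ times the sum of the absolute Jacobians of the projections onto $D$ coordinates. There are at most $4^D$ such projections. Each has image of volume at most $(4n\sqrt D)^D$. By Bézout's theorem, each has at most $q^D$ regular points in any fibre. The area formula gives the claim. ∎

### D.3 Main Theorem: Part (b)

Put $D=|S+S|+m\le2|S+S|$, $N=2ndRL$ and $\rho=N^{-5}$. We may assume $M\ge6D$, since otherwise (3) is trivial. We write "poly" for a quantity bounded by $N^{O(1)}$. All implied constants are absolute.

**Step 1 (Features and a Flow).** For a record $(x,y)$, put $\tilde y=ye^{|x|^2/2}$ and define
$$F=e^{-|x|^2}F^\flat,\qquad F^\flat(x,\tilde y)=\big(e^{\langle w,x\rangle}\big)_{w\in S+S}\oplus\big(\tilde y\,e^{\langle s,x\rangle}\big)_{s\in S}\in\mathbb R^D.$$
By (2), the DTC summary is equivalent to the sum $G$ of $F$ over all records. The $D$ coordinate functions of $F^\flat$ are linearly independent.

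Let $\theta_t$ translate the first coordinate $x_1$ by $t$ while keeping $\tilde y$ fixed. In the original coordinates, $\theta_t(x,y)=(x+te_1,\ ye^{-tx_1-t^2/2})$. For a fixed diagonal matrix $\Lambda$,
$$F\circ\theta_t=e^{-2tx_1-t^2}\,e^{t\Lambda}F. \tag{6}$$

**Step 2 (Randomness Already in the Data).** We make a negligible change to the data law, for the analysis only.

First convolve every coordinate with a $C^1$ density supported in $[-\rho,\rho]$ and bounded by $1/\rho$. This costs at most $n(d+1)L\rho$ in total variation. Call the resulting records $Z_1,\dots,Z_n$. Each conditional density $p$ is now $C^1$, with $\|\partial p\|_1\le L$ for each partial derivative. Any $k$ coordinates have joint density at most $\rho^{-k}$.

Moving one record by $\theta_t$ changes $p$ in $L^1$ by at most
$$|t|\,\|\partial_{x_1}p-x_1y\,\partial_yp-x_1p\|_1\le|t|N^2.$$
Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. For each fixed $\tau\in[0,\rho]$, the records $\theta_{\tau+\rho U_j}Z_j$ are therefore within $1/n$ in total variation of the original records, jointly with the secrets.

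It suffices to prove (3) for these records and one value of $\tau$. Write
$$\gamma_j(t)=F(\theta_{\tau+\rho t}Z_j),\qquad G=\sum_j\gamma_j(U_j).$$
Let $V$ be the Euclidean norm of the vector of all $D\times D$ minors of the matrix $(\gamma_j(U_j))_{j\le n}$.

**Step 3 (Normalization).** Let $\Omega$ be the box $|x|_\infty\le R+3$, $|\tilde y|\le(R+1)e^{d(R+1)^2/2}$. It contains all the records.

Choose $D$ points of $\Omega$ whose $F^\flat$-vectors have the largest absolute determinant, and use these vectors as the basis of $\mathbb R^D$. This conjugates $\Lambda$ and preserves (6). The largest determinant is now $1$, and $|F^\flat|_\infty\le1$ on $\Omega$ by Cramer's rule.

We claim that there is $H=e^{\rm poly}$ such that, for every $\tau$,
$$|\gamma_j(t)|_\infty\le H\ \text{ for complex }|t|\le4,\qquad\Pr(V<1/H)\le1/n. \tag{7}$$
The first bound follows from Lemma 9(ii) with $\ell=2R$.

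For the second, view the determinant of $F^\flat$ at the first $D$ records as a function of $k=D(d+1)$ coordinates on $\Omega^D$. In each input coordinate it is an exponential sum with at most $D$ terms. In each $\tilde y$ coordinate it is affine. In either case, given $\beta\in(0,1)$, its modulus falls below
$$\alpha=e^{-2R(2R+6)}(\beta/C)^D$$
times its supremum on at most a fraction $\beta$ of the coordinate's interval. This is Lemma 9(i) for exponential sums, and it is elementary for affine functions when $C\ge4$.

Start at a maximizer and resample the coordinates uniformly, one at a time. This shows that the determinant is below $\alpha^k$ in modulus on at most a fraction $k\beta$ of $\Omega^D$.

In the coordinates $(x,\tilde y)$, the actual records have density at most $\rho^{-k}$, because $y\mapsto\tilde y$ expands and the flow is a translation. Also $\operatorname{vol}(\Omega)^D=e^{\rm poly}$. Taking $\beta=e^{-\rm poly}$ and restoring the factors $e^{-|x|^2}\ge e^{-\rm poly}$ proves (7).

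**Step 4 (Derivatives Span as Much Volume as Values).** Given $(Z,U)$, let $J$ be a set of $D$ indices whose vectors $\gamma_j(U_j)$ have the largest absolute determinant at $\tau=0$. This determinant is almost surely nonzero. Let $B_\tau$ be the matrix of these vectors at a general $\tau$.

By (6), changing $\tau$ multiplies each minor by $\det e^{\tau\Lambda}$ and by a factor between $e^{-7DR\rho}$ and $e^{7DR\rho}$. So $|\det B_\tau|\ge V/(2n^{D/2})$.

Define $\Phi(u)=\sum_{j\in J}\gamma_j(u_j)$. Let $\Xi$ be the diagonal matrix of the first input coordinates of the records $\theta_{\rho U_j}Z_j$, $j\in J$. By (6),
$$\Phi'(U_J)=\rho\big(\Lambda B_\tau-2B_\tau(\Xi+\tau I)\big),\qquad B_\tau=e^{\tau\Lambda}B_0\Delta_\tau,$$
where $\Delta_\tau$ is diagonal and invertible. The matrix $e^{\tau\Lambda}$ commutes with $\Lambda$, and $\Delta_\tau$ commutes with $\Xi$. Therefore
$$\det\Phi'(U_J)=\rho^D\det B_\tau\cdot\det\big(B_0^{-1}\Lambda B_0-2\Xi-2\tau I\big). \tag{8}$$
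The last factor is a polynomial in $\tau$ of degree $D$. Its leading coefficient is $(-2)^D$, whatever the support set.

Let $\tau$ be uniform on $[0,\rho]$. With probability at least $1-1/n$, it is at distance at least $\rho/(2nD)$ from every root. By averaging, there is a deterministic $\tau$ for which, with probability at least $1-1/n$,
$$|\det\Phi'(U_J)|\ge N^{-c_0D}\,V. \tag{9}$$
Here $c_0$ is absolute. Fix this $\tau$ from now on. The clients are still independent.

**Step 5 (A Second Basis and Polynomial Approximation).** Put $\epsilon=H^{-1}(2DH)^{-D}$. Consider the vectors $\gamma_j(U_j)$ with $j\notin J$, together with the padding vectors $\epsilon e_1,\dots,\epsilon e_D$. Choose $D$ of them with the largest absolute determinant, and call their matrix $B$.

By Cramer's rule, all these vectors lie in $B[-1,1]^D$. In particular, the entries of $B^{-1}$ are at most $1/\epsilon$ in absolute value. Call $J$, together with the indices of the columns of $B$, the *label*. There are at most $(2n)^{2D}$ labels.

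Let $\hat\gamma_j$ be the Taylor polynomial of $\gamma_j$ at $0$ of degree $q$, and define $\hat\Phi$ from the $\hat\gamma_j$. By (7), the errors in values and first derivatives on $[-\frac32,\frac32]$ are at most $2H2^{-q}$. Below we need this error to be smaller than finitely many quantities $e^{-\rm poly}$, none of which depends on $q$. So we can take $q={\rm poly}$.

Let $P(t)$ be the vector of all $D\times D$ minors of $(\hat\gamma_j(t_j))_{j\le n}$. It has degree at most $qD$, so the constant $K$ of Lemma 10 is poly. The *good event* is that $V\ge1/H$, that (9) holds, and that the conclusion of Lemma 10 holds. It has probability at least $1-3/n$. On it, $\|P(U)\|\le2V$.

**Step 6 (The Summary Lies in a Small Tube).** Divide $[0,1]^J$ into cubes of side $\eta=1/(nK)$, and let $Q$ be the cube containing $U_J$. Define
$$\mathcal T=\hat\Phi(Q)+B[-n,n]^D.$$
Let $a$ be the largest absolute $D\times D$ minor of $[\hat\Phi'(u)\mid B]$ over $u\in Q$.

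By the choice of $B$ and $q$, we have $G\in\mathcal T$. The minors of $B^{-1}\hat\Phi'$ of all sizes are at most $a/|\det B|$. So Lemma 11 gives
$$\operatorname{vol}\mathcal T\le N^{O(D)}a. \tag{10}$$

We now bound $a$ on the good event. A minor that contains a padding column is at most $1/H\le V$. Any other minor involves $D$ distinct records, because $B$ uses no record of $J$. Up to sign and an error of at most $1/H$, it is therefore a mixed partial derivative, of order at most $D$, of a coordinate of $P$ at $(u,U_{J^c})$. Lemma 10 gives $a\le(2eK^D+1)V$.

Combining this with (9), the good event implies that $U_J$ lies in
$$Q^*=\Big\{u\in Q:\ |\det\Phi'(u)|\ge\max\big(N^{-c_0D}/H,\ N^{-c_1D}a\big)\Big\},$$
where $c_1$ is absolute.

**Step 7 (The Summary Is Spread Over the Tube).** We first show that $\Phi$ takes each value at most $q^D$ times on $Q^*$.

At $u\in Q^*$, the least singular value of $\Phi'(u)$ is at least $\mu=N^{-c_0D}H^{-1}(DH)^{-D}$. Put $\varrho=\mu/(4DH)$. By (7) and Cauchy's estimates, $\|\Phi'-\Phi'(u)\|\le\mu/4$ on the closed ball of radius $\varrho$ about $u$. So $\Phi$ is injective on that ball, and two solutions of $\Phi=s$ in $Q^*$ are more than $\varrho$ apart.

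For such a solution $u$, our choice of $q$ makes
$$v\mapsto v-\Phi'(u)^{-1}(\hat\Phi(v)-s)$$
a $\frac12$-contraction of the ball of radius $\varrho/2$ about $u$. Its fixed point is a nondegenerate solution of $\hat\Phi=s$. Different $u$ give different fixed points, and Bézout's theorem allows at most $q^D$ of them.

Now fix a label, and define $\Phi,B,Q,\mathcal T,a,Q^*$ from it, whether or not it is the selected label. If $B$ is singular, the label cannot be selected and contributes nothing. Condition on everything except the position of $U_J$ inside $Q$. Then these objects are fixed, $U_J$ is uniform on $Q$, and $G$ equals $\Phi(U_J)$ plus a constant. By the area formula and (10), every Borel set $E$ satisfies
$$\Pr(G\in E,\ \text{good},\ \text{this label}\mid\cdots)\ \le\ \frac{\eta^{-D}q^D}{N^{-c_1D}a}\operatorname{vol}(E\cap\mathcal T)\ \le\ N^{O(D)}\,\frac{\operatorname{vol}(E\cap\mathcal T)}{\operatorname{vol}\mathcal T}. \tag{11}$$

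**Step 8 (Conclusion).** Let $Y_i$ consist of $\vartheta_i$ and the pairs $(Z_j,U_j)$ of client $i$. For a fixed label, $\mathcal T$ depends only on the clients that own a record of $J$ or a column of $B$. There are at most $2D$ such clients, and they are independent of the others.

Averaging (11) over these clients verifies the hypothesis of Lemma 8, with $k=2D$, $\beta=3/n$ and $\log(2AK)=O(D\log N)$. Including the cost of Step 2, the average leakage is at most
$$O\big(\sqrt{D\log N/M}\big)+2D/M+9/n.$$
This proves (3). ∎

### D.4 Corollaries

**Proof of Corollary 5.** For the Gaussian kernel on a cube and a sufficiently small grid spacing $h$, we have $\sup_x\tilde k(x,x)\le e^{-c/h}$ (Wendland, 2005, Thm. 11.22). Let $t=\sum_j\tilde k(x_j,x_j)$. The KL divergence from the variational posterior to the full posterior is at most
$$\frac{t}{2\sigma^2}\Big(1+\frac{\|y\|^2}{\sigma^2}\Big)$$
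(Burt et al., 2019, Lemma 1). Since $\|y\|^2\le nR^2$, a spacing with $1/h=O(\log n)$ makes this at most $1/n$. The grid has $|S+S|\le2^dm=O(\log^dn)$. Apply (3), treating each record as a client. ∎

**Proof of Proposition 6.** Among the unscaled summaries, choose a basis $B$ of their span with the largest volume. Let $J$ be its index set, so that $|J|\le D$. There are at most $(M+1)^D$ choices of $J$. By Cramer's rule, the released sum lies in $\mathcal T=B[-2M,2M]^{J}$.

Given everything except the factors of the clients in $J$, the sum is uniform on a translate of $B[0,\eta]^{J}$. On the event that $J$ is selected, its conditional law is therefore at most $(4M/\eta)^D$ times the uniform law on $\mathcal T$. The set $\mathcal T$ depends only on the clients in $J$. Average over these clients and apply Lemma 8. ∎
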